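# The Price of Unknown Sensor Positions in Compressed Sensing over Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—To invert random projections of sensor readings, a sink needs the sensor positions, unless neighboring sensors first interpolate the field on a grid. We determine what is lost when neither option is available. Poisson sensors of intensity $N$ observe, in noise of variance $\sigma^2\le1$, a bounded planar field made of $K$ waves and $K$ localized events on a grid of $n$ cells. Each sensor maps its position and reading to $M$ symbols through an arbitrary common encoder. Its energy is at most $1/\ell$ times the channel noise variance, where $\ell=\lceil\log(N/\sigma)\rceil$. The sink receives the noisy sum and gives no feedback. For $\ell^{O(1)}\le K\le\sqrt n/10$, $K\ell^{O(1)}\le M\le n/\ell^{O(1)}$, and $NM\ge n^2$, we prove that the minimax squared error is $Kn/(NM)$ up to powers of $\ell$. Unknown positions therefore act like measurement noise as strong as the field, and nonlinear encoding cannot remove this noise. Known positions, or cooperation inside each cell, reduce the error at least by the factor $\sigma^2+M/N$, again up to powers of $\ell$. With accurate sensors and $N=n\ell^{O(1)}$, this is the difference between $O(K\ell)$ channel uses and a number nearly linear in $N$.**

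## I. INTRODUCTION

A large wireless sensor network cannot forward every reading to its sink. Compressed sensing (CS) offers an alternative. Each sensor multiplies its reading by a random vector, the network adds the vectors, and the sink recovers a sparse field from the short sum. To do so, the sink must know where the readings were taken, and the list of positions is as long as the list of readings.

Earlier work falls into three groups. The first takes the positions as known. It includes compressive wireless sensing, where the radio channel forms the sum [1], gossip-based pre-distribution [2], and compressive data gathering [3]. The second group treats missing position information. Lindberg, Graell i Amat, and Wymeersch [4] let neighboring sensors interpolate the field on a predetermined grid before compressing it, and upper bound the resulting error. Sketching methods for sparse regression compress the design matrix along with the responses, at a cost proportional to the number of candidate basis functions [5], [6]. In [7], [8], the sink has every reading but inexact or no positions. The third group proves converses. Lee, Barnes, and Özgür [9] lower bound the risk of arbitrary estimation schemes over a Gaussian multiple-access channel. For Gaussian measurements, their bound vanishes with the measurement noise.

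None of these works tells us whether the local interpolation in [4] is needed. A sensor knows its own position and may encode it nonlinearly together with its reading. Since a sparse field has a short description, one might expect a short sum to carry all the position information that matters.

In this paper, we show that it does not. We consider fields made of $K$ waves and $K$ localized events on $n$ cells, and $N$ sensors on average. The sensors share an encoder, have limited energy, and transmit once over $M$ channel uses. Our contributions are the following.

(i) We prove a lower bound of order $(K/n)\min\{1,n^2/(NM)\}$ on the squared error of all encoders and decoders that use neither known positions nor cooperation (Theorem 5). It holds when $K$ and $n/M$ exceed a fixed power of $\log(N/\sigma)$ and $K\le\sqrt n/10$. The noise level $\sigma$ enters only through logarithmic factors. The bound persists if up to $n/\log(N/\sigma)$ sensors, roughly, report directly to the sink.

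(ii) Linear projections match this bound up to logarithmic factors when $NM\ge n^2$ and $M$ exceeds $K$ by a logarithmic factor. The floor disappears with known positions, or with a polynomial version of the interpolation in [4] (Theorem 1).

(iii) With accurate and sufficiently dense sensors, this yields a gap between about $K$ and nearly $n$ channel uses (Corollary 6).

The converse is the main result. The upper bounds use standard CS arguments.

*Notation:* The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean, operator, or $L^2$ norm, $\preceq$ for the semidefinite order, and $\mathrm{TV}$ for total variation distance. Logarithms are natural.

## II. SYSTEM MODEL

We divide the unit square $\Omega$ into $n=n_0^2$ square cells $Q_k$ with centers $c_k$, and set $F=\lfloor n_0/100\rfloor$. A *wave* is a function $\mathrm{Re}(ae^{2\pi \mathrm i f^{\mathsf T}s})$ with $a\in\mathbb C$ and $f\in\{-F,\dots,F\}^2$. The class $\mathcal X_K$ consists of the fields $x=x_b+x_e$ with $\|x_b\|_\infty,\|x_e\|_\infty\le1$, where

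- the *background* $x_b$ is a sum of at most $K$ waves;
- the *event part* $x_e$ is constant on each cell and nonzero on at most $K$ cells.

A similar model for a smooth field with anomalies appears in [3].

The positions $s_i$ form a Poisson process of intensity $N$ on $\Omega$. Sensor $i$ knows $s_i$ and reads $z_i=x(s_i)+\sigma w_i$, where the $w_i$ are independent standard normal variables. Throughout, $n$ exceeds a sufficiently large absolute constant, and

$$1\le M\le n\le N,\qquad 1\le K\le\sqrt n/10,\qquad 0<\sigma\le1,\qquad \ell=\lceil\log(N/\sigma)\rceil .$$

A *blind scheme* uses a measurable encoder $\phi:\Omega\times\mathbb R\to\mathbb R^M$, and the sink receives

$$y=\sum_i\phi(s_i,z_i)+Z,\qquad Z\sim\mathcal N(0,I_M),\qquad \|\phi\|^2\le 1/\ell. \tag{1}$$

This is the regime of analog superposition. No single sensor is audible, but the total signal-to-noise ratio per channel use may be as large as $N/(\ell M)$.

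In addition, every sensor with $(s_i,z_i)$ in a chosen set $\mathcal D$ sends this pair exactly over a separate link. The expected number of these *direct reports* must be at most $L$ for every $x\in\mathcal X_K$. The decoder is arbitrary. The encoder, the set $\mathcal D$, and the decoder may depend on shared randomness.

We compare with two other settings under the same energy limit. In an *informed* scheme, the sink is also given all positions. In a *cooperative* scheme, it is not, but the sensors of each cell pool their positions and readings before encoding.

*Goal:* Determine the minimax risk $\inf\sup_{x\in\mathcal X_K}\mathbb E\|\hat x-x\|^2$. We denote it by $R_{\rm B}$, $R_{\rm I}$, and $R_{\rm C}$ in the blind, informed, and cooperative settings.

## III. COMPRESSED SENSING WITH LINEAR PROJECTIONS

Suppose that each sensor sends its reading times a random vector assigned to its cell. An informed sink can compute the noiseless sum for any candidate field. A blind sink can only compute its expectation, so the random deployment adds noise.

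**Theorem 1.** *Let $M\ge CK\ell$, $N\ge\ell^6n$, and $L=0$. Then*

$$R_{\rm B}\le C\ell\,\frac{Kn}{NM},\qquad \max\{R_{\rm I},R_{\rm C}\}\le C\ell\,\frac{Kn}{NM}\Big(\sigma^2+\frac{\ell^2M}{N}\Big). \tag{2}$$

*Proof:* See Appendix A. ∎

The factor $n/M$ is the usual noise folding of CS [10], and $\ell^2M/N$ is due to the channel. The blind bound corresponds to $\sigma^2=1$. The rest of the paper shows that no encoder does substantially better.

## IV. FRAMEWORK FOR THE LOWER BOUND

We draw a random sparse background and reveal it to the sink, but not to the sensors. We then show that the sink cannot tell whether a typical cell contains a small event. There are three steps.

1. The random positions add noise to $y$, and every shift that is small relative to its covariance is undetectable (Lemma 2).
2. The encoder cannot make this covariance degenerate for a typical background (Lemma 3).
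3. A small event shifts the mean of $y$ very little, even for a discontinuous encoder (Lemma 4).

## V. POSITION NOISE

The sum in (1) need not be close to Gaussian. Nevertheless, it hides shifts as well as a Gaussian vector does, in any dimension.

**Lemma 2.** *Let $(X_i)$ be a Poisson process whose intensity measure $\Lambda$ has mass at most $N$. Let $\|\phi\|^2\le1/\ell$, let $Y=\sum_i\phi(X_i)+Z$ with $Z\sim\mathcal N(0,I)$ independent, and put $\Sigma=\int\phi\phi^{\mathsf T}d\Lambda$. Then, for every vector $\mu$,*

$$\mathrm{TV}(Y,Y+\mu)\le C\sqrt{\mu^{\mathsf T}(I+\Sigma)^{-1}\mu}.$$

*Proof:* See Appendix B. ∎

The Fisher information bound for smoothed sums in [11] assumes a Poincaré inequality for the summands. No such assumption is available for an arbitrary encoder. Our proof uses a Gaussian summation identity related to the walk in [12].

## VI. RANDOM SPARSE BACKGROUNDS

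### A. Construction

Assume $K\ge\ell^{24}$, and set $r=\ell^{22}$, $J=3\ell$, and $T=rJ\le K$. Divide $[-1,1]^2$ into $r$ congruent squares. Let $\mathcal F_i$ be the set of integer vectors $f$ with $f/F$ in the $i$th square, so that $|\mathcal F_i|\ge cn/r$.

The background consists of $J$ blocks of $r$ waves:

$$b(s)=\mathrm{Re}\sum_{t=1}^Ta_t\xi_te^{2\pi\mathrm i f_t^{\mathsf T}s}. \tag{3}$$

For $t=(j-1)r+i$ with $1\le i\le r$, we take $a_t=2^{-j}/(r\ell)$, $f_t$ uniform on $\mathcal F_i$, and $\xi_t$ standard complex Gaussian, all independent. Let $\mathcal E$ be the event that $|\xi_t|\le\ell$ for all $t$. Then $\mathbb P(\mathcal E^c)\le Te^{-\ell^2}\le e^{-4\ell}$, and $\|b\|_\infty\le1$ on $\mathcal E$.

We describe $b$ on each cell by a short vector. Let $d=(\ell+1)^2$. Let $p(g)\in\mathbb R^d$ list the orthonormal tensor Chebyshev polynomials on $[-1,1]^2$ of degree at most $\ell$ in each variable. They satisfy $\|p\|\le C\ell$ and $\|\partial_jp\|\le C\ell^3$. Define

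$$\tau_k=\sum_{t=1}^Ta_t\xi_te^{2\pi\mathrm i f_t^{\mathsf T}c_k}\,p(f_t/F)\in\mathbb C^d. \tag{4}$$

On $Q_k$, use the coordinate $u=n_0(s-c_k)\in U=[-\tfrac12,\tfrac12]^2$. Put $\omega=2\pi F/n_0\in[0.03,0.07]$, and define $q(u)\in\mathbb C^d$ by the polynomial identity in $g$

$$\sum_{j\le\ell}(\mathrm i\omega g^{\mathsf T}u)^j/j!=p(g)^{\mathsf T}q(u).$$

Let $P_\tau(u)=\mathrm{Re}\,\tau^{\mathsf T}q(u)$. Then $P_{\tau_k}$ is the Taylor polynomial of $b$ on $Q_k$, and

$$\sup_{Q_k}|b-P_{\tau_k}|\le e^{-2\ell}\quad\text{on }\mathcal E. \tag{5}$$

We identify $h\in\mathbb R^3$ with the plane $h(u)=h_0+h_1u_1+h_2u_2$. Differentiating the identity at $g=0$ shows that $P_{\tau(h)}=h$, where

$$\tau(h)=h_0\,p(0)-\frac{\mathrm i}{\omega}\big(h_1\partial_1p(0)+h_2\partial_2p(0)\big),\qquad \|\tau(h)\|\le C\ell^3\|h\|. \tag{6}$$

### B. Concentration over the Cells

The $n$ vectors $\tau_k$ are determined by only $T$ waves, and the sink can learn those waves. Even so, sums of matrix-valued functions of the $\tau_k$ concentrate.

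**Lemma 3.** *Let $B_k$ be measurable functions from $\mathbb C^d$ to the symmetric $M\times M$ matrices. Suppose that $0\preceq B_k\preceq\lambda I$ with $\lambda\le\ell^{-38}$, and that $\sum_k\mathbb EB_k(\tau_k)=I$. Let $\bar B_k$ be the conditional expectation of $B_k(\tau_k)$ given the first $J-1$ blocks. Then $\sum_k\bar B_k\succeq I/2$ with probability at least $1-e^{-\ell}$.*

*Proof:* See Appendix C. ∎

The proof reveals one wave at a time and lets the remaining waves smooth the test functions. This idea comes from pseudorandom generators built from many small independent pieces [13].

### C. Effect of a Small Event

An event raises the graph of the field over one cell. Averaging over a randomly tilted graph gains one derivative, as for the Radon transform in three dimensions [14]. We need a version that tolerates exceptional planes. Write $\mathsf R\psi(h)=\int_U\psi(u,h(u))\,du$ and $e_0=(1,0,0)$.

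**Lemma 4.** *Let $\psi:U\times\mathbb R\to\mathbb R^M$ and $\nu:U\times\mathbb R\to[0,\infty)$ be bounded and measurable, with $\|\psi\|^2\le\alpha\nu$. Let $0<\rho\le1/2$, and suppose that $\nu(u,t)\le C\nu(u,t')$ whenever $|t-t'|\le\rho$. Let $\delta$ be the volume of the set of $h\in\mathcal H=[-5,5]\times[-1,1]^2$ with $\mathsf R\nu(h)>\lambda$. Then, for $0<\eta\le1$ and $\theta>0$,*

$$\mathrm{vol}\{h\in[-1,1]^3:\|\mathsf R\psi(h+\eta e_0)-\mathsf R\psi(h)\|>\theta\}\le C\delta\log\frac1\rho+\frac{C\alpha\lambda\eta^2}{\theta^2}.$$

*Proof:* See Appendix D. ∎

## VII. RECONSTRUCTION AT THE SINK

### A. The Error Floor

**Theorem 5.** *In the model of Section II, let $K\ge\ell^{24}$, $M\le n/\ell^{40}$, and $L\le n/\ell$. Then*

$$R_{\rm B}\ge\ell^{-43}\,\frac Kn\min\Big\{1,\frac{n^2}{NM}\Big\}. \tag{7}$$

*If, in addition, $NM\ge n^2$ and $M\ge CK\ell$, then*

$$\ell^{-43}\,\frac{Kn}{NM}\le R_{\rm B}\le C\ell\,\frac{Kn}{NM}.$$

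*Proof:* See Appendix E. ∎

The theorem also covers encoders without a peak limit whose expected total energy is at most $n/\ell^2$ for every field. Indeed, the sensors with energy above $1/\ell$ can be treated as direct reports, and their expected number is at most $n/\ell$.

### B. Trade-off between Local and Global Communication

**Corollary 6.** *Let $K\ge\ell^{24}$, $N\ge\ell^{44}n$, and $\sigma^2\le K/n$. Informed and cooperative schemes achieve risk $K/N$ with $M=O(K\ell)$ and $L=0$. Every blind scheme with this risk has $M>n/\ell^{44}$ or $L>n/\ell$.*

*Proof:* Take $M$ to be a large constant times $K\ell$ in (2). If $M\le n/\ell^{44}$ and $L\le n/\ell$, the right side of (7) is at least $\ell K/N$. ∎

When $N$ is of order $\ell^{44}n$, a blind network thus needs global communication that is nearly linear in the number of sensors. Cooperation among the polylogarithmically many sensors of a cell reduces it to $O(K\ell)$.

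## VIII. CONCLUSION

We determined, up to logarithmic factors and in the range of Theorem 5, the error of one-shot in-network compression with neither known positions nor cooperation. Linear projections are optimal there, and unknown positions cost as much as measurement noise at 0 dB. Local interpolation removes this floor.

The logarithmic exponents are large and not optimized, so the results concern scaling and not networks of a particular size. The converse uses both waves and events, and we make no claim for either kind alone. It does not cover feedback, or schemes in which many sensors exceed the energy limit. Whether the floor persists under digital aggregation at high energy remains open.

## APPENDIX

### A. Proof of Theorem 1

*1) Norm estimates.* Let $\mathcal V$ be the set of functions $g=g_b+g_e$ with at most $2K$ waves and $2K$ events of any amplitude. It is a union of at most $n^{4K}$ subspaces of dimension at most $6K$. Since $\|g_b\|_\infty\le\sqrt{4K}\|g_b\|$ and $\|g_e\|_1\le\sqrt{2K/n}\|g_e\|$, we have $|\langle g_b,g_e\rangle|\le0.3\|g_b\|\|g_e\|$. Hence

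$$\|g_b\|^2+\|g_e\|^2\le\|g\|^2/0.7. \tag{8}$$

Expand $g_b$ in its Taylor series at each $c_k$, and apply Parseval's identity on the grid to each derivative. This gives

$$\Big(\frac1n\sum_k\sup_{Q_k}|g-g(c_k)|^2\Big)^{1/2}\le(e^{2\pi/100}-1)\|g_b\|\le0.08\|g\|. \tag{9}$$

Let $N_k$ be the number of sensors in $Q_k$. Except with probability $N^{-2}$, all $N_k$ lie in $[N/(2n),2N/n]$. In the informed case, put $(Sg)_k=(n/N)\sum_{s_i\in Q_k}g(s_i)$. In the other cases, let $(Sg)_k$ be the mean of $g$ on $Q_k$. In every case the sink knows $S$, and (9) gives

$$c\sqrt n\|g\|\le\|Sg\|\le C\sqrt n\|g\|,\qquad g\in\mathcal V. \tag{10}$$

*2) Encoders.* Let $A$ be an $M\times n$ matrix with independent uniform entries $\pm M^{-1/2}$ and columns $A_k$. In the blind and informed cases, a sensor in $Q_k$ sends $z_iA_k/(4\ell)$, with $z_i$ clipped at $\pm4\sqrt\ell$.

In the cooperative case, each cell fits a polynomial of degree at most $\ell$ in each variable by least squares. Let $\hat u_k$ be the mean of the fit over the cell, clipped at $\pm2\sqrt\ell$. Each sensor sends $N\hat u_kA_k/(4\ell nN_k)$, or stays silent if $N_k<N/(2n)$. All three encoders meet the energy limit.

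The orthonormal tensor Legendre basis of a cell has pointwise squared norm at most $(\ell+1)^4$. By the matrix Chernoff bound [15], its empirical Gram matrix is $\succeq I/2$ except with probability $(\ell+1)^2\exp(-N_k/(8(\ell+1)^4))\le e^{-c\ell^2}$. By Bernstein's inequality for derivatives, $x$ is within $e^{-2\ell}$ of such a polynomial on each cell. Given the positions, the unclipped $\hat u_k$ is therefore Gaussian, with variance at most $4\sigma^2n/N$ and bias at most $Ce^{-2\ell}$.

Except with probability $CN^{-2}$, no clipping occurs, and

$$\tilde y:=\frac{4\ell n}{N}\,y=A(Sx+\zeta)+\frac{4\ell n}{N}Z,$$

where $\zeta$ is the error of the unclipped cell statistics.

Put $v=\sigma^2n/N$ in the informed and cooperative cases. There, given the positions, the $\zeta_k$ are independent Gaussians of variance at most $4v$, and $\|\mathbb E\zeta\|\le C\sqrt v$. Put $v=n/N$ in the blind case. There, the $\zeta_k$ are independent centered compound Poisson variables, with $\log\mathbb Ee^{t\zeta_k}\le Ct^2v$ for $|t|\le1/v$.

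In all cases, $\mathbb E\|\zeta\|^2\le Cnv$ on the events above. Since $v\ell\le1$, the Chernoff bound gives $|\langle\zeta,a\rangle|\le C\sqrt{v\ell}\|a\|$ for a fixed vector $a$, except with probability $2e^{-3\ell}$. Apply this to the images under $S$ of the at most $2n$ normalized sines, cosines, and cell indicators. By (8) and (10),

$$|\langle\zeta,Sg\rangle|\le C\sqrt{K\ell nv}\,\|g\|,\qquad g\in\mathcal V.$$

*3) Decoder.* On a fixed $j$-dimensional subspace, $A$ preserves inner products of unit vectors to within $\delta$, except with probability $2(C/\delta)^je^{-c\delta^2M}$ [16]. Take $\delta=C\sqrt{K\ell/M}\le1/2$. Except with probability $CN^{-2}$, this holds on $SV+\mathbb R\zeta$ for all subspaces $V$ forming $\mathcal V$, and also $|\langle Z,ASg\rangle|\le C\sqrt{K\ell}\|ASg\|$ on $\mathcal V$.

Let $\hat x$ minimize $\|\tilde y-AS\hat x\|$ over $\mathcal X_K$. Then $g=\hat x-x$ satisfies $\|ASg\|^2\le2\langle ASg,\tilde y-ASx\rangle$. The preceding estimates give

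$$\|g\|^2\le\frac{CK\ell}{n}\Big(v+\frac{\|\zeta\|^2}{M}+\frac{\ell^2n^2}{N^2}\Big).$$

Taking expectations proves (2). The exceptional events add only $CN^{-2}$, because $|g|\le4$. ∎

### B. Proof of Lemma 2

Let $W=\sum_i\phi(X_i)$, and let $\chi$ be measurable with $|\chi|\le1$. Put $G(z)=\mathbb E\chi(W+z)$ and $v=\mathbb E[ZG(Z)]$. Then $\|v\|\le1$, and $\mu^{\mathsf T}v$ is the derivative of $\mathbb E\chi(Y+t\mu)$ at $t=0$.

It suffices to prove $v^{\mathsf T}\Sigma v\le C$. Indeed, the derivative is then at most $C(\mu^{\mathsf T}(I+\Sigma)^{-1}\mu)^{1/2}$ in magnitude. We can apply this to every translate of $\chi$ and integrate over $t\in[0,1]$.

By the Mecke formula [17], for fixed $z$ and $\vartheta\in L^2(\Lambda)$,

$$\mathrm{Cov}\Big(\chi(W+z),\sum_i\vartheta(X_i)\Big)=\int\vartheta\,\big(G(z+\phi)-G(z)\big)\,d\Lambda .$$

The variance of $\sum_i\vartheta(X_i)$ is $\int\vartheta^2d\Lambda$. Hence Cauchy–Schwarz gives

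$$\int\big(G(z+\phi)-G(z)\big)^2d\Lambda\le1. \tag{11}$$

Next, let $w$ be standard normal with density $\gamma$. We claim that, for $|g|\le1$ and $0<h\le1$,

$$|h\,\mathbb E[wg(w)]|\le C\big(\mathbb E(g(w+h)-g(w))^2\big)^{1/2}+e^{-10/h^2}. \tag{12}$$

Put $k(t)=ht\gamma(t)$ and

$$\kappa(t)=\sum_{j\ge1}k(t+jh)\ \ (t\ge0),\qquad \kappa(t)=-\sum_{j\le0}k(t+jh)\ \ (t<0).$$

In both sums, $\gamma(t+jh)\le\gamma(t)e^{-j^2h^2/2}$, so $|\kappa(t)|\le C(1+|t|)\gamma(t)$. Moreover,

$$\kappa(t-h)-\kappa(t)=k(t)-1_{[0,h)}(t)\sum_{j\in\mathbb Z}k(t+jh).$$

By Poisson summation, the last sum is at most $\sum_{m\ne0}(2\pi|m|/h)e^{-2\pi^2m^2/h^2}\le e^{-10/h^2}$ in magnitude. Thus $\int kg$ differs from $\int\kappa(t)(g(t+h)-g(t))\,dt$ by at most $e^{-10/h^2}$. Cauchy–Schwarz proves (12).

Apply (12) in the direction of $\phi$, with $h=\|\phi\|$, after averaging $G$ over the orthogonal directions. By Jensen's inequality,

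$$(\phi^{\mathsf T}v)^2\le C\,\mathbb E\big(G(Z+\phi)-G(Z)\big)^2+2e^{-20\ell}.$$

Integrating against $\Lambda$ and using (11) gives $v^{\mathsf T}\Sigma v\le C+2Ne^{-20\ell}\le C$. ∎

### C. Proof of Lemma 3

We first record two facts, which are also used in Appendix E.

**Lemma 7.** *Let $X$ be the sum of a centered isotropic Gaussian vector, of variance $v$ per real coordinate, and an independent vector. Let $0\le g\le1$ be measurable, and put $G(y)=\mathbb Eg(y+X)+\delta$ with $\delta\ge e^{-\ell}$. For a vector $e$, let $\epsilon=\|e\|\sqrt{\ell/v}$. Then $|\partial_eG|\le C\epsilon G$. If $\epsilon\le1$, then also*

$$cG(y)\le G(y+e)\le CG(y),\qquad |G(y+e)-G(y)-\partial_eG(y)|\le C\epsilon^2G(y).$$

*Proof:* The first two derivatives along $e$ equal $\mathbb E[wg]\|e\|/\sqrt v$ and $\mathbb E[(w^2-1)g]\|e\|^2/v$, where $w$ is the normalized Gaussian coordinate along $e$. The $\ell$th moment norms of $w$ and $w^2-1$ are at most $C\sqrt\ell$ and $C\ell$. Also, $(\mathbb Eg)^{1-1/\ell}\le3(\mathbb Eg+e^{-\ell})$. Hölder's inequality gives $|\partial_eG|\le C\epsilon G$ and $|\partial_e^2G|\le C\epsilon^2G$. Integration along the segment gives the rest. ∎

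**Lemma 8.** *The contribution to $\tau_k$ of a block with amplitude $a$ is distributed as a vector $X$ of Lemma 7, with $v=ca^2r\ell^{-4}$.*

*Proof:* Let $P=\beta^{\mathsf T}p$ with $\beta$ a real unit vector. By orthonormality, $\sup|P|\ge1$. By Markov's inequality for polynomials, $|P|\ge1/2$ on a square of side $1/(4\ell^2)$ in $[-1,1]^2$. That square contains at least $cr\ell^{-4}$ of the $r$ small squares. Hence, for every choice of frequencies, the sum of $p(f_t/F)p(f_t/F)^{\mathsf T}$ over the block is $\succeq cr\ell^{-4}I$. Given the frequencies, the contribution is circular Gaussian, with covariance $a^2$ times this sum. We can therefore split off an independent isotropic part. ∎

Let $\mathbb E_t$ denote expectation given the first $t$ waves. Then $S_t=\sum_k\mathbb E_tB_k(\tau_k)$ is a martingale with $S_0=I$ and $S_{T-r}=\sum_k\bar B_k$. Let $t_*$ be the first time at which $\|S_t-I\|>1/2$.

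Fix $t\le T-r$, and work on the event $t\le t_*$. Split (4) as $\tau_k=y_k+e_k+X_k$, the terms before, at, and after $t$. Put

$$G_k(y)=\mathbb EB_k(y+X_k)+\lambda e^{-\ell}I,\qquad A=\sum_kG_k(y_k),\qquad D_t=\sum_kG_k(y_k+e_k)-A.$$

Then $S_t-S_{t-1}=D_t-\mathbb E_{t-1}D_t$.

The vector $X_k$ contains a whole block of amplitude $a_t/2$. So Lemma 7 applies to $\beta^{\mathsf T}G_k\beta/\lambda$ for each unit vector $\beta$, with $v=ca_t^2r\ell^{-4}$. When $|\xi_t|\le\ell$, we have $\|e_k\|^2\le Ca_t^2\ell^4$, and thus $\epsilon^2\le C\ell^9/r=C\ell^{-13}$.

On this event, $G_k(y_k)\preceq CG_k(y_k+e_k)$. The event has probability at least $1/2$, so taking $\mathbb E_{t-1}$ gives $A\preceq C(S_{t-1}+\lambda I)\preceq CI$. Lemma 7 then shows that, when $|\xi_t|\le\ell$,

$$\|D_t\|\le C\ell^{-13/2},\qquad \|D_t-D_t^{\rm lin}\|\le C\ell^{-13},\qquad D_t^{\rm lin}=\sum_k\partial_{e_k}G_k(y_k). \tag{13}$$

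The random frequency makes the linear term small. Write $\partial_eG_k(y_k)=\mathrm{Re}\sum_{j\le d}e^{(j)}\Delta_{kj}$, where $e^{(j)}$ are the coordinates of $e$. Up to sign, the real and imaginary parts of $\Delta_{kj}$ are derivatives along unit vectors. They therefore lie between $\pm C\sqrt{\ell/v}\,G_k(y_k)$.

If $-G\preceq\Delta\preceq G$, then $\|\Delta\beta\|^2\le\|G\|\,\beta^{\mathsf T}G\beta$. Since $\|G_k\|\le2\lambda$, we obtain, for every real unit vector $\beta$,

$$\sum_{j,k}\|\Delta_{kj}\beta\|^2\le Cd\,(\ell/v)\,\lambda\,\beta^{\mathsf T}A\beta\le C\ell^3\lambda/v.$$

By Cauchy–Schwarz in $j$, when $|\xi_t|\le\ell$,

$$\|D_t^{\rm lin}\beta\|^2\le Ca_t^2\ell^4\sum_j\Big\|\sum_ke^{2\pi\mathrm if_t^{\mathsf T}c_k}\Delta_{kj}\beta\Big\|^2 .$$

For any vectors $z_k$, the sum of $\|\sum_ke^{2\pi\mathrm if^{\mathsf T}c_k}z_k\|^2$ over all $f$ modulo $n_0$ equals $n\sum_k\|z_k\|^2$. The frequency $f_t$ is uniform on at least $cn/r$ distinct residues. Hence the mean of the last right side over $f_t$ is at most

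$$Ca_t^2\ell^4\cdot r\cdot\ell^3\lambda/v\le C\ell^{11}\lambda\le C\ell^{-27}. \tag{14}$$

Let $D_t'=D_t1\{|\xi_t|\le\ell,\ t\le t_*\}$ and $Y_t=D_t'-\mathbb E_{t-1}D_t'$. By (13) and (14),

$$\|Y_t\|\le C\ell^{-13/2},\qquad \sum_{t\le T-r}\mathbb E_{t-1}Y_t^2\preceq CT\ell^{-26}I\preceq C\ell^{-3}I.$$

The matrix Freedman inequality [18] states that symmetric martingale differences with $\|Y_t\|\le R$ and $\sum_t\mathbb E_{t-1}Y_t^2\preceq wI$ satisfy

$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge a\Big)\le2M\exp\Big(-\frac{a^2}{2w+2Ra/3}\Big).$$

For $a=1/4$, this is at most $2Me^{-c\ell^3}$.

Finally, on $\mathcal E$ and for $t\le t_*$, the matrix $Y_t$ differs from $S_t-S_{t-1}$ by at most $Cn\lambda e^{-\ell^2}$. So $\mathcal E$ and $t_*\le T-r$ together imply $\|\sum_tY_t\|\ge1/4$. Thus $\mathbb P(t_*\le T-r)\le e^{-4\ell}+2Me^{-c\ell^3}\le e^{-\ell}$. ∎

### D. Proof of Lemma 4

Let $\mathcal B\subset\mathcal H$ be the set on which $\mathsf R\nu>\lambda$. For a point $(u,t)\in U\times[-3,3]$, the slab

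$$\mathcal T(u,t)=\{h\in\mathcal H:|h(u)-t|\le\rho\}$$

has volume $8\rho$. Call the point *heavy* if $\mathrm{vol}(\mathcal T(u,t)\cap\mathcal B)>4\rho$, and *light* otherwise.

At a light point, average $\nu(u,t)\le C\nu(u,h(u))$ over $h\in\mathcal T(u,t)\setminus\mathcal B$. Fubini's theorem gives

$$\int_{\rm light}\nu\le C\int_{\mathcal H\setminus\mathcal B}\mathsf R\nu(h)\,dh\le C\lambda. \tag{15}$$

Let $\mathcal A$ be the set of $h\in[-2,2]\times[-1,1]^2$ whose graph contains a heavy point. We bound its volume by Córdoba's $L^2$ argument [19]. The heavy set is relatively open, so for each $h\in\mathcal A$ we can measurably choose such a point. Denote its slab by $\mathcal T_h$.

Let $(u,t)$ and $(u',t')$ be the points chosen for $h$ and $h'$. Then $\mathrm{vol}(\mathcal T_h\cap\mathcal T_{h'})\le C\min\{\rho,\rho^2/\|u-u'\|\}$, since the slope of a plane in both slabs lies in a strip of width $4\rho/\|u-u'\|$. If the intersection is nonempty, the bounds on the slopes also give $|h'(u)-t|\le2\rho+3\|u-u'\|$. Therefore

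$$\mathrm{vol}(\mathcal T_h\cap\mathcal T_{h'})\le\frac{C\rho^2}{\rho+|h'(u)-t|}.$$

Integrating first in $h_0'$, the integral of this over $h'\in\mathcal A$ is at most $C\rho^2\log(1/\rho)$. By Cauchy–Schwarz on $\mathcal B$,

$$\big(4\rho\,\mathrm{vol}\,\mathcal A\big)^2\le\Big(\int_{\mathcal B}\int_{\mathcal A}1_{\mathcal T_h}(g)\,dh\,dg\Big)^2\le C\delta\rho^2\log(1/\rho)\,\mathrm{vol}\,\mathcal A .$$

Hence $\mathrm{vol}\,\mathcal A\le C\delta\log(1/\rho)$.

Let $\psi'$ equal $\psi$ at light points and zero elsewhere. For $h\in[-1,1]^3$ outside a set of volume $2\,\mathrm{vol}\,\mathcal A$, the functions $\mathsf R\psi$ and $\mathsf R\psi'$ agree at both $h$ and $h+\eta e_0$.

The Fourier transform of $\mathsf R\psi'$ in $h_0$, at frequency $\zeta$, is $\hat\psi'(-\zeta h_1,-\zeta h_2,\zeta)$. Integration over the two slopes produces the Jacobian $\zeta^{-2}$. Since $|e^{2\pi\mathrm i\zeta\eta}-1|^2\le4\pi^2\eta^2\zeta^2$, Plancherel's theorem and (15) give

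$$\int_{\mathbb R^3}\|\mathsf R\psi'(h+\eta e_0)-\mathsf R\psi'(h)\|^2dh\le4\pi^2\eta^2\int\|\psi'\|^2\le C\alpha\lambda\eta^2 .$$

Chebyshev's inequality completes the proof. ∎

### E. Proof of Theorem 5

The second statement follows from (7) and Theorem 1, because its hypotheses imply $N\ge\ell^{40}n$. To prove (7), set

$$\lambda=\frac{\ell^2M}{n}\le\ell^{-38},\qquad \beta=\ell^{-18},\qquad \eta=\ell^{-3}\min\Big\{1,\frac n{\sqrt{NM}}\Big\},\qquad H=\beta\eta .$$

In Steps 1–5, we fix the shared randomness and an admissible event part $x_e$. The sink can subtract the transmissions of the sensors that report directly, so we may assume that $\phi=0$ on $\mathcal D$.

*1) Cell statistics.* With $w$ standard normal, define

$$\bar\phi(s,t)=\mathbb E\phi(s,t+\sigma w),\qquad \Psi(s,t)=\mathbb E\big[\phi\phi^{\mathsf T}(s,t+\sigma w)\big]+I/N .$$

Lemma 7, applied to quadratic forms, gives

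$$\Psi(s,t)\preceq C\Psi(s,t')\quad\text{for }|t-t'|\le\sigma/\sqrt\ell. \tag{16}$$

Suppose that the field on $Q_k$ is $x_\tau=x_e+P_\tau$. The contribution of this cell to $y$ then has mean $m_k(\tau)$ and covariance $\Gamma_k(\tau)-I/n$, where

$$m_k(\tau)=N\int_{Q_k}\bar\phi(s,x_\tau(s))\,ds,\qquad \Gamma_k(\tau)=N\int_{Q_k}\Psi(s,x_\tau(s))\,ds .$$

Let $\varrho_k(\tau)$ be the probability that the cell produces a direct report.

By Lemma 8, the first block gives $\tau_k$ an isotropic Gaussian part of variance $c\ell^{-28}$. By (6), $\|\beta\tau(h)\|^2\le C\ell^{-30}$ for $h\in\mathcal H$. Lemma 7 therefore gives, for every measurable $0\le g\le1$ and $h\in\mathcal H$,

$$c\le\frac{\mathbb Eg(\tau_k+\beta\tau(h))+e^{-\ell}}{\mathbb Eg(\tau_k)+e^{-\ell}}\le C. \tag{17}$$

Adding an event of height $H$ changes $\tau$ to $\tau^+=\tau+\beta\tau(\eta e_0)$.

*2) Normalization.* We use the scatter equation of Maronna [20] to limit the influence of any one cell. Consider, for $\Theta\succ0$, the function

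$$-\log\det\Theta+\lambda\sum_k\mathbb E\log\big(1+\mathrm{tr}(\Theta\Gamma_k(\tau_k))/\lambda\big).$$

We have $I/n\preceq\Gamma_k\preceq(2N/n)I$ and $\lambda n>M$. So this function tends to infinity when $\Theta$ becomes unbounded or singular, and it has a minimizer $\Theta$. Put

$$V_k(\tau)=\mathrm{tr}(\Theta\Gamma_k(\tau)),\qquad B_k(\tau)=\frac{\Theta^{1/2}\Gamma_k(\tau)\Theta^{1/2}}{1+V_k(\tau)/\lambda}\preceq\lambda I .$$

Stationarity says that $\sum_k\mathbb EB_k(\tau_k)=I$. Since $\mathrm{tr}B_k\ge\lambda/2$ when $V_k>\lambda$, taking traces gives

$$\frac1n\sum_k\delta_k\le\frac2{\ell^2},\qquad\text{where }\delta_k=\mathbb P(V_k(\tau_k)>\lambda). \tag{18}$$

*3) Noise from the other cells.* Suppose that $\mathcal E$ holds, and redraw the last block. Except with probability $e^{-4\ell}$, this changes $P_{\tau_k}$ by at most $4\cdot2^{-J}\le\sigma/\sqrt\ell$. By (16),

$$\bar B_k\preceq C\,\Theta^{1/2}\Gamma_k(\tau_k)\Theta^{1/2}+\lambda e^{-4\ell}I .$$

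Now apply Lemma 3 and use $\bar B_k\preceq\lambda I$. Except with probability $2e^{-\ell}$, the event $\mathcal E$ holds and

$$\sum_{j\ne k}\Gamma_j(\tau_j)\succeq c\,\Theta^{-1}\quad\text{for all }k. \tag{19}$$

*4) Shift caused by an event.* Put $\mu_k(\tau)=\|\Theta^{1/2}(m_k(\tau^+)-m_k(\tau))\|$. Fix $\tau$, and apply Lemma 4 to

$$\psi(u,t)=\frac Nn\,\Theta^{1/2}\bar\phi(s,x_\tau(s)+\beta t),\qquad \nu(u,t)=\frac Nn\,\mathrm{tr}\big(\Theta\Psi(s,x_\tau(s)+\beta t)\big),$$

where $s=c_k+u/n_0$. By Jensen's inequality and (16), its hypotheses hold with $\alpha=N/n$ and $\rho=e^{-2\ell}$. Moreover,

$$\mathsf R\nu(h)=V_k(\tau+\beta\tau(h)),\qquad \mathsf R\psi(h)=\Theta^{1/2}m_k(\tau+\beta\tau(h)),\qquad \alpha\lambda\eta^2\le\ell^{-4}.$$

Take $\theta=1/\ell$ and $\tau=\tau_k$. By (17), the exceptional volume $\delta$ has mean at most $C(\delta_k+e^{-\ell})$. Thus, for an independent uniform $h\in[-1,1]^3$,

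$$\mathbb P\big(\mu_k(\tau_k+\beta\tau(h))>1/\ell\big)\le C(\ell\delta_k+\ell^{-2}).$$

A second use of (17) removes the random plane:

$$\mathbb P\big(\mu_k(\tau_k)>1/\ell\big)\le C(\ell\delta_k+\ell^{-2}). \tag{20}$$

*5) One event.* For a given $b$, let $\mathrm{TV}_k$ be the distance between the laws of the sink's observations under $x_e+b$ and under $x_e+b+H1_{Q_k}$.

On $\mathcal E$, replace $b$ by $P_{\tau_j}$ on every cell $Q_j$. By (5), the Kullback–Leibler divergence between the two laws of the full sensor data is at most $Ne^{-4\ell}/(2\sigma^2)\le e^{-2\ell}$. The replacement therefore changes each law by at most $e^{-\ell}$ in total variation.

Direct reports from outside $Q_k$ have the same law under both fields and are independent of $y$. Reports from inside $Q_k$ occur with probabilities $\varrho_k(\tau_k)$ and $\varrho_k(\tau_k^+)$.

Next, condition on the two possible contributions $y_k$ and $y_k^+$ of cell $k$, and apply Lemma 2 to the other cells. Their covariance $\Sigma$ satisfies $I+\Sigma\succeq\sum_{j\ne k}\Gamma_j(\tau_j)$. Under (19), the two laws of $y$ are thus within $C\,\mathbb E\|\Theta^{1/2}(y_k-y_k^+)\|$. Separating means and fluctuations gives

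$$\mathrm{TV}_k\le2e^{-\ell}+\varrho_k(\tau_k)+\varrho_k(\tau_k^+)+C\Big(\mu_k(\tau_k)+\sqrt{V_k(\tau_k)}+\sqrt{V_k(\tau_k^+)}\Big).$$

Since $\mathrm{TV}_k\le1$ always, (17), (19), and (20) imply

$$\mathbb E\,\mathrm{TV}_k\le C\big(\ell^{-1}+\ell\delta_k+\mathbb E\varrho_k(\tau_k)\big).$$

Let $\bar L$ be the expectation of $1_{\mathcal E}$ times the number of direct reports under $x_e+b$. The replacement above gives $\sum_k\mathbb E\varrho_k(\tau_k)\le\bar L+2ne^{-\ell}$. On $\mathcal E$, the field $x_e+b$ belongs to $\mathcal X_K$, so the average of $\bar L$ over the shared randomness is at most $L\le n/\ell$. After this averaging, (18) yields

$$\frac1n\sum_k\mathbb E\,\mathrm{TV}_k\le\frac C\ell. \tag{21}$$

*6) $K$ events.* We finish with Assouad's argument [21]. Draw $b$ conditionally on $\mathcal E$, distinct cells $k_1,\dots,k_K$ uniformly, and independent fair bits $\varepsilon_j$. Then

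$$x=b+H\sum_{j=1}^K\varepsilon_j1_{Q_{k_j}}\in\mathcal X_K .$$

Fix $j$. Reveal to the sink the background, the chosen cells, and all bits except $\varepsilon_j$. The two remaining fields are at squared distance $H^2/n$ on $Q_{k_j}$. The two-point bound gives

$$\mathbb E\int_{Q_{k_j}}(\hat x-x)^2\ge\frac{H^2}{8n}\big(1-\mathbb E\,\mathrm{TV}_{k_j}\big).$$

Given the other cells and bits, $k_j$ is uniform on at least $n/2$ cells, and $\mathbb P(\mathcal E)\ge1/2$. Apply (21) with $x_e$ formed by the other events. It gives $\mathbb E\,\mathrm{TV}_{k_j}\le C/\ell\le1/2$.

Summing over the $K$ disjoint cells,

$$R_{\rm B}\ge\frac{KH^2}{16n}=\frac{\ell^{-42}}{16}\,\frac Kn\min\Big\{1,\frac{n^2}{NM}\Big\},$$

which implies (7). ∎

## REFERENCES

[1] W. Bajwa, J. Haupt, A. Sayeed, and R. Nowak, "Compressive wireless sensing," in *Proc. IPSN*, pp. 134–142, 2006.

[2] M. Rabbat, J. Haupt, A. Singh, and R. Nowak, "Decentralized compression and predistribution via randomized gossiping," in *Proc. IPSN*, pp. 51–59, 2006.

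[3] C. Luo, F. Wu, J. Sun, and C. W. Chen, "Compressive data gathering for large-scale wireless sensor networks," in *Proc. MobiCom*, pp. 145–156, 2009.

[4] C. Lindberg, A. Graell i Amat, and H. Wymeersch, "Compressed sensing in wireless sensor networks without explicit position information," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, 2017.

[5] T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn, and D. P. Woodruff, "Optimal sketching bounds for sparse linear regression," arXiv:2304.02261, 2023.

[6] Shashank S, M. Chakraborty, and S. Kar, "Communication-efficient distributed sketching for sparse linear regression," arXiv:2611.38558, 2026.

[7] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Performance of linear field reconstruction techniques with noise and uncertain sensor locations," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[8] A. Kumar, "On bandlimited signal reconstruction from the distribution of unknown sampling locations," *IEEE Trans. Signal Process.*, vol. 63, 2015.

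[9] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[10] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," *IEEE Signal Process. Lett.*, vol. 18, 2011.

[11] T. A. Courtade, M. Fathi, and A. Pananjady, "Existence of Stein kernels under a spectral gap, and discrepancy bound," arXiv:1703.07707, 2017.

[12] Y. P. Liu, A. Sah, and M. Sawhney, "A Gaussian fixed point random walk," in *Proc. ITCS*, 2022.

[13] D. M. Kane, "A small PRG for polynomial threshold functions of Gaussians," in *Proc. FOCS*, 2011.

[14] D. M. Oberlin and E. M. Stein, "Mapping properties of the Radon transform," *Indiana Univ. Math. J.*, vol. 31, 1982.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, pp. 253–263, 2008.

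[17] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[18] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, 2011.

[19] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[20] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, 1976.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
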